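# Polynomial Fixed-Rank Regularisation: How Many Columns Does Smoothness Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares problems with a known rank $r$ can be relaxed using a penalty derived from a convex envelope. Valtonen Örnhag, Olsson and Heyden moved this penalty to the factors of an overparameterised product $X=BC^T$. Their regulariser is differentiable, but it is defined piecewise, and its guarantees require factors in SVD form.

We show that a quartic polynomial, the variance of $d$ matrices of rank at most $r$, represents the penalty exactly up to rank $k$ once $d>\max(r,k-r)$. Already with $d=2$, that is, with $2r$ columns, every second-order critical point whose product has rank at most $r$ is stationary for the relaxation.

We then prove matching lower bounds for $C^3$ regularisers that majorise the penalty and satisfy a local error bound. Preserving stationarity along a continuous family of factorisations takes exactly $2r$ columns. Preserving the local minimality of rank $r$ solutions among matrices of rank at most $k>r$ takes $\Theta(rk)$ columns, and exactly $r(k-r+1)$ for orthogonally invariant regularisers when $k\ge 2r$. If only one derivative is required, $k$ columns suffice for the latter guarantee.

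## 1 Introduction

Many reconstruction problems in computer vision take the form

$$\min_{\operatorname{rank}(X)\le r} f(X),\qquad f(X)=\|\mathcal A(X)-b\|^2, \tag{1}$$

where $X\in\mathbb R^{m\times n}$, $1\le r<n\le m$, and $\mathcal A$ is linear. We call $f$ a *data term*. Unmarked matrix norms are Frobenius norms. A well-studied relaxation of (1) is to minimise $\mathcal N=\mathcal R+f$, where

$$\mathcal R(X)=\max_Z\ \theta(Z)-\|X-Z\|^2,\qquad \theta(Z)=\sum_{i>r}\sigma_i^2(Z). \tag{2}$$

The penalty $\mathcal R$ is non-negative and vanishes precisely on matrices of rank at most $r$, and $\mathcal R+\|\cdot\|^2$ is convex [1, 13]. However, $\mathcal R$ is not differentiable.

To make second-order methods applicable, Valtonen Örnhag *et al.* [21] write $X=BC^T$ with more than $r$ columns. They evaluate $\mathcal R$ at the pseudo-singular values, which are the averages of the squared norms of corresponding columns of $B$ and $C$. They prove that the result is differentiable, and that optimality guarantees carry over to rank $r$ local minimisers in SVD form, $B=U\sqrt\Sigma$, $C=V\sqrt\Sigma$. Their algorithm linearises the regulariser and recomputes an SVD in every iteration.

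The nuclear norm needs no such devices, since it is the minimum of a polynomial,

$$\|X\|_*=\min_{BC^T=X}\tfrac12\left(\|B\|^2+\|C\|^2\right), \tag{3}$$

and $k$ columns suffice for rank $k$. In this paper we ask whether the construction in [21] can be improved to the same standard. We find a polynomial formula for $\mathcal R$, but it uses about $rk$ columns. Our main result is that this cost is unavoidable for $C^3$ regularisers that majorise $\mathcal R$, satisfy a local error bound and preserve local minima.

## 2 Related Work

Cabral *et al.* [4] and Bach [2] used (3) and its variants to show that rank-deficient local minimisers are globally optimal. McRae and Zhang [17] recently gave sharp landscape results for the nuclear norm formulation under the restricted isometry property (RIP). Stationary points of $\mathcal N$ under RIP were studied in [5, 18].

After [21], bilinear formulations were given for weighted nuclear norms [12] and for a large class of non-separable penalties [20]. These again apply the penalty to pseudo-singular values. We are not aware of an earlier polynomial bilinear formula for $\mathcal R$ with $r\ge2$, or of lower bounds on the number of columns of a smooth one.

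The function $\mathcal R+\|\cdot\|^2$ is the squared spectral $r$-support norm [10, 16]. As a convex envelope, it is a minimum over convex combinations of matrices of rank at most $r$, with variable weights. Our formula uses a small, fixed number of equal weights. It rests on averaging projections, a classical subject [7], and borrows the modulation trick used for tight fusion frames in [6]. Coupling copies of a model through their variance is familiar from elastic averaging [23].

The guarantees we study are versions, for penalties, of the properties "local $\Rightarrow$ local" and "$2\Rightarrow1$" of Levin *et al.* [14]. Ha *et al.* [11] proved the second property for unregularised factorisation. Our contributions are:

- A quartic regulariser that represents $\mathcal R$ exactly up to any prescribed rank (Theorem 1).
- The guarantees of [21] for second-order critical points, with $2r$ columns and without SVD form (Theorem 2 and Corollary 1).
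- Lower bounds for $C^3$ regularisers with a local error bound, which are sharp within a factor of two and often exactly (Theorem 3 and Corollary 2).

## 3 Polynomial Regularisers

### 3.1 Bilinear Regularisers and Their Zeros

Write $p=(B,C)\in\mathbb R^{m\times K}\times\mathbb R^{n\times K}$ and $\pi(p)=BC^T$. A *bilinear regulariser with $K$ columns* is a continuous function $\rho\ge\mathcal R\circ\pi$. By (2), this inequality is equivalent to

$$\rho(p)+\|\pi(p)-Z\|^2\ge\theta(Z)\qquad\text{for all }p,Z. \tag{4}$$

Thus, with fully observed data, the extra columns cannot push the objective below the optimal value of (1). We put $\mathcal F=\rho+f\circ\pi$. We call $\rho$ *orthogonally invariant* if $\rho(UB,VC)=\rho(B,C)$ for all orthogonal $U,V$.

A matrix $X$ is *stationary* if all directional derivatives of $\mathcal N$ at $X$ are non-negative. This holds whenever the maximum in (2) is attained at

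$$Z=X-\mathcal A^*(\mathcal A(X)-b). \tag{5}$$

Indeed, $\theta(Z)-\|\cdot-Z\|^2+f$ is then a minorant of $\mathcal N$ that touches it at $X$ and has zero gradient there.

For $X$ of rank $r$, let $\mathcal Z_X=\{p:\pi(p)=X,\ \rho(p)=0\}$ be the set of *zeros over $X$*. Throughout, $r<k\le n$.

**Definition 1.** Let $\bar p$ be a zero over a rank $r$ matrix $\bar X$.

1. It is *regular* if there is $c>0$ such that, for all $p$ near $\bar p$ and all rank $r$ matrices $X$ near $\bar X$, the set $\mathcal Z_X$ is non-empty and
$$\rho(p)+\|\pi(p)-X\|^2\ge c\operatorname{dist}(p,\mathcal Z_X)^2. \tag{6}$$
2. It *preserves stationarity* if $\bar X$ is stationary for every data term for which $\bar p$ is a local minimiser of $\mathcal F$.
3. It *preserves minima up to rank $k$* if, for every such data term, $\bar X$ is a local minimiser of $\mathcal N$ among matrices of rank at most $k$.

Condition (6) is the local error bound used to prove fast convergence of Levenberg–Marquardt at non-isolated solutions [22]. We require it, locally uniformly, only for noise-free and fully observed data.

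### 3.2 A Quartic Fixed-Rank Regulariser

Let $K=dr$, and split the factors into blocks of $r$ columns,

$$B=d^{-1/2}[B_1,\dots,B_d],\qquad C=d^{-1/2}[C_1,\dots,C_d].$$

Then $X=BC^T$ is the mean of the matrices $X_l=B_lC_l^T$. Define

$$\mathcal V_d(B,C)=\frac1d\sum_{l=1}^d\|X_l-X\|^2 .$$

This polynomial is orthogonally invariant. For every $Z$, the Eckart–Young theorem gives

$$\mathcal V_d(B,C)+\|X-Z\|^2=\frac1d\sum_l\|X_l-Z\|^2\ge\theta(Z), \tag{7}$$

so $\mathcal V_d$ is a bilinear regulariser. If every $X_l$ is a best rank $r$ approximation of $Z$, then equality holds in (7). In that case $\mathcal V_d(B,C)=\mathcal R(X)$, and $Z$ attains the maximum in (2).

### 3.3 Exactness

**Lemma 1.** *Let $w\in[0,1]^k$ have sum $r$, and let $d>\max(r,k-r)$. Then $\operatorname{diag}(w)$ is the mean of $d$ real orthogonal projections of rank $r$.*

*Proof.* Append zeros so that $k=d+r-1\ge2r$. This is harmless, since the projections must annihilate the added coordinates. Sort $w$ in decreasing order, and define $x,y\in\mathbb R^{d-1}$ by

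$$(x_i,y_i)=\begin{cases}(1-w_{r+i},\ w_i),& i\le r,\ \ w_i+w_{r+i}\le1,\\ (1-w_i,\ w_{r+i}),& i\le r,\ \ w_i+w_{r+i}>1,\\ (0,\ w_{r+i}),& i>r.\end{cases}$$

Then $\sum x_i=\sum y_i$, and $(x_i-y_i)(y_i-w_r)\ge0$ for all $i$. For every differentiable convex $g$ it follows that

$$\sum_i\big(g(x_i)-g(y_i)\big)\ge\sum_ig'(y_i)(x_i-y_i)\ge g'(w_r)\sum_i(x_i-y_i)=0 .$$

Hence $x$ majorises $y$. By the Schur–Horn theorem, there is $F\in\mathbb R^{r\times(d-1)}$ such that $FF^T=\operatorname{diag}(x_1,\dots,x_r)$ and $F^TF$ has diagonal $y$.

The matrix $G=[\operatorname{diag}(\sqrt{1-x_i})_{i\le r},\,F]$ has orthonormal rows, so $P=G^TG$ is a rank $r$ projection. Its diagonal is a permutation of $w$, and its leading $r\times r$ block is diagonal. Let $\omega$ be a primitive $d$th root of unity and $\Omega=\operatorname{diag}(I_r,\omega,\dots,\omega^{d-1})$. The mean of the Hermitian projections $\Omega^lP\Omega^{-l}$, $1\le l\le d$, is the diagonal part of $P$.

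It remains to make the projections real. By [8, Theorem 3], three spectra belong to Hermitian matrices $A$, $A'$, $A+A'$ if and only if they belong to real symmetric ones. Apply this to the successive partial sums, aligning each step with the previous one by an orthogonal conjugation. We obtain real rank $r$ projections whose mean has spectrum $w$, and a final conjugation makes the mean $\operatorname{diag}(w)$. □

**Theorem 1.** *If $\operatorname{rank}(X)\le k$ and $d>\max(r,k-r)$, then*

$$\mathcal R(X)=\min_{BC^T=X}\mathcal V_d(B,C).$$

*Proof.* If $\operatorname{rank}(X)\le r$, take $X_l=X$. Otherwise let $X=U\operatorname{diag}(\sigma_1,\dots,\sigma_k)V^T$ be an SVD. By continuity there is $s>0$ for which the numbers $w_i=\min(1,\sigma_i/s)$ sum to $r$. Put $z_i=\max(\sigma_i,s)$ and $Z=U\operatorname{diag}(z)V^T$, and take $P_1,\dots,P_d$ from Lemma 1.

If $z_i>s$, then $w_i=1$, which forces $P_le_i=e_i$ for every $l$. All other $z_i$ equal $s$. Therefore each $X_l=U\operatorname{diag}(z)P_lV^T$ is a best rank $r$ approximation of $Z$. Their mean is $X$, because $z_iw_i=\sigma_i$. The equality case of (7) completes the proof. □

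We record two consequences. The first is the known scalar formula (cf. [13])

$$\mathcal R(X)=\max_{s\ge0}\ \sum_i\left(s^2-(s-\sigma_i(X))_+^2\right)-rs^2. \tag{8}$$

Here "$\ge$" follows by inserting the singular values $\max(\sigma_i,s)$ in (2), and the proof above gives an $s$ with equality. The second is

$$\mathcal R(Y+xy^T)\le2\sigma_r(Y)\|x\|\|y\|\qquad\text{if }\operatorname{rank}(Y)\le r. \tag{9}$$

To see this, write $Y=Y'+\sigma_r(Y)uv^T$ with $\operatorname{rank}(Y')<r$ and unit vectors $u,v$. Put $X'=\sigma_r(Y)uv^T+xy^T$. By Theorem 1 and (8) for sought rank one, $X'$ is the mean of two matrices of rank at most one with variance $2\sigma_1(X')\sigma_2(X')\le2\sigma_r(Y)\|x\|\|y\|$. Add $Y'$ to both and use (7).

## 4 Optimality Conditions

We first check two of the properties in Definition 1.

**Proposition 1.** *Every zero of $\mathcal V_d$ over a rank $r$ matrix is regular. If $d>\max(r,k-r)$, it also preserves minima up to rank $k$.*

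*Proof.* At such a zero $\bar p$, every block satisfies $\bar B_l\bar C_l^T=\bar X$. Near $(\bar B_l,\bar C_l)$, multiplication is a submersion onto the manifold of rank $r$ matrices. A nearby pair $(B_l,C_l)$ is therefore within distance $O(\|X_l-Y\|)$ of a factorisation of any rank $r$ matrix $Y$ near $\bar X$. Together with the identity in (7), this gives (6).

Now let $X\to\bar X$ with $\operatorname{rank}(X)\le k$. The matrices $X_l$ from Theorem 1 have variance $\mathcal R(X)\to0$, so they tend to $\bar X$. They can thus be factorised so that $p\to\bar p$. If $\bar p$ is a local minimiser, then eventually $\mathcal N(X)=\mathcal F(p)\ge\mathcal F(\bar p)=\mathcal N(\bar X)$. □

Theorem 2 of [21] assumes a local minimiser in SVD form at which the bilinear regulariser agrees with $\mathcal R$. For $\mathcal V_d$ it suffices to have a *second-order critical point*, meaning zero gradient and positive semidefinite Hessian.

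**Theorem 2.** *Let $d\ge2$, let $p$ be a second-order critical point of $\mathcal V_d+f\circ\pi$, and put $X=\pi(p)$. Suppose that $\operatorname{rank}(X)\le r$ or $\operatorname{rank}(X)<d$. Then every $X_l$ is a best rank $r$ approximation of the matrix $Z$ in (5). Consequently, $\mathcal V_d(p)=\mathcal R(X)$ and $X$ is stationary.*

*Proof.* Put $\chi(E)=\|\mathcal A(E)\|^2-\|E\|^2$. By (5) and (7), the objective at another point $\tilde p$ equals $\frac1d\sum_l\|\tilde X_l-Z\|^2+\chi(\tilde X-X)$ plus a constant. The first-order conditions are therefore

$$(X_l-Z)C_l=0,\qquad B_l^T(X_l-Z)=0. \tag{10}$$

With $\dot X_l=\dot B_lC_l^T+B_l\dot C_l^T$, the second-order condition is

$$\frac1d\sum_l\left(\|\dot X_l\|^2+2\langle X_l-Z,\dot B_l\dot C_l^T\rangle\right)+\chi\Big(\frac1d\sum_l\dot X_l\Big)\ge0. \tag{11}$$

*Step 1: deficient blocks.* Suppose that $\operatorname{rank}(X_l)<r$. Then one of its factors has a unit null vector, say $C_le=0$. Vary only this block, with $\dot B_l=sue^T$ and $\dot C_l=ve^T/s$, and let $s\to\infty$. Then (11) gives $\langle X_l-Z,uv^T\rangle\ge0$ for all $u,v$, so $X_l=Z$. By (10), a block of rank $r$ would force $\operatorname{rank}(Z)\ge r$. Hence all blocks are deficient and equal $Z$, and we are done. From now on, all blocks have rank $r$.

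*Step 2: an exchange inequality.* Group an SVD of $Z$ by its distinct positive singular values, $Z=\sum_\zeta\zeta U_\zeta V_\zeta^T$. By (10), the projection $\Pi_l$ onto the row space of $X_l$ commutes with $Z^TZ$, and $X_l=Z\Pi_l$. Thus

$$X_l=\sum_\zeta\zeta\,U_\zeta P_{l,\zeta}V_\zeta^T$$

for orthogonal projections $P_{l,\zeta}$. Fix two singular values $\zeta>\xi$, and write $\kappa=\zeta/\xi$, $P_l=P_{l,\zeta}$, $P_l'=P_{l,\xi}$, $Q_l=I-P_l$ and $Q_l'=I-P_l'$.

Take matrices $\alpha_l=Q_l\alpha_lP_l'$ and $\beta_l=P_l\beta_lQ_l'$. Then

$$\dot X_l=U_\zeta(\alpha_l+\beta_l)V_\xi^T+U_\xi(\alpha_l+\beta_l)^TV_\zeta^T$$

is tangent to the rank $r$ manifold at $X_l$, so it comes from some $(\dot B_l,\dot C_l)$. By (10) and $C_l^TX_l^\dagger B_l=I$,

$$\langle X_l-Z,\dot B_l\dot C_l^T\rangle=\langle X_l-Z,\dot X_lX_l^\dagger\dot X_l\rangle=-\kappa\|\alpha_l\|^2-\kappa^{-1}\|\beta_l\|^2 .$$

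The $l$th summand in (11) is therefore $2(1-\kappa^{-1})(\|\beta_l\|^2-\kappa\|\alpha_l\|^2)$. We conclude that

$$\sum_l(\alpha_l+\beta_l)=0\quad\Longrightarrow\quad\sum_l\|\beta_l\|^2\ge\kappa\sum_l\|\alpha_l\|^2. \tag{12}$$

*Step 3: all blocks have the same singular values.* Otherwise, since all blocks have rank $r$, there are $l,h$ and $\zeta>\xi$ with $\operatorname{rank}P_l<\operatorname{rank}P_h$ and $\operatorname{rank}P_l'>\operatorname{rank}P_h'$. Choose unit vectors $x\in\operatorname{ran}Q_l\cap\operatorname{ran}P_h$ and $y\in\operatorname{ran}P_l'\cap\operatorname{ran}Q_h'$. Then $\alpha_l=xy^T$ and $\beta_h=-xy^T$, with all other terms zero, violate (12).

*Step 4: these are the $r$ largest singular values of $Z$.* Otherwise there are $\zeta>\xi$ with $a=\operatorname{rank}Q_l\ge1$ and $a'=\operatorname{rank}P_l'\ge1$. Let $\bar Q$ and $\bar P'$ be the means over $l$, with non-zero eigenvalues $u_1,\dots,u_A$ and $v_1,\dots,v_{A'}$. Consider the self-adjoint operator

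$$L\Gamma=\frac1d\sum_l(P_l\Gamma Q_l'-Q_l\Gamma P_l')=\Gamma-\bar Q\Gamma-\Gamma\bar P'$$

on $\operatorname{ran}\bar Q\otimes\operatorname{ran}\bar P'$. Its eigenvalues are $1-u_i-v_h$. Let $\nu$ be the number of non-positive ones. Then

$$\nu\le AA'\qquad\text{and}\qquad\nu\le\sum_{i,h}(u_i+v_h)=aA'+a'A .$$

We claim that $\nu<daa'$. Put $j=\operatorname{rank}(X)-r$. This is the sum, over all distinct positive singular values $\lambda$ of $Z$, of the non-negative numbers $\operatorname{rank}(\sum_lP_{l,\lambda})-\operatorname{rank}P_{1,\lambda}$.

- If $A=a$, we use $A'\le a'+j$ to get $\nu\le aa'(j+1)$. Either rank hypothesis implies $j+1<d$.
- If $A>a$, the $P_l$ are not all equal, so $j\ge1$ and $A'\le a'+j-1\le a'j$. Since $\operatorname{rank}P_l\le r-1$, also $A\le a+r-1\le ar$. Hence $\nu\le aa'(j+r)<daa'$.

The tuples $(\alpha_l^0)$ with $\alpha_l^0=Q_l\alpha_l^0P_l'$ form a space of dimension $daa'>\nu$. Some non-zero tuple therefore has its mean in the positive spectral subspace of $L$. Write this mean as $-L\Gamma$, with $\langle\Gamma,L\Gamma\rangle\ge0$. Set $\alpha_l=\alpha_l^0-Q_l\Gamma P_l'$ and $\beta_l=P_l\Gamma Q_l'$. Then $\sum_l(\alpha_l+\beta_l)=0$, while

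$$\frac1d\sum_l\left(\|\beta_l\|^2-\|\alpha_l\|^2\right)=-\langle\Gamma,L\Gamma\rangle-\frac1d\sum_l\|\alpha_l^0\|^2<0 .$$

This contradicts (12). The final assertions of the theorem follow from the equality case of (7) and the criterion (5). □

The certificate of [18, 21] now applies without re-factorisation.

**Corollary 1.** *In Theorem 2, let $\operatorname{rank}(X)\le r$. Suppose that, for some $\delta\ge0$, we have $\|\mathcal A(E)\|^2\ge(1-\delta)\|E\|^2$ whenever $\operatorname{rank}(E)\le2r$, and $\sigma_{r+1}(Z)<(1-2\delta)\sigma_r(Z)$. Then $X$ solves (1).*

*Proof.* The variance equals $\mathcal R(X)=0$, so $X$ itself is a best rank $r$ approximation of $Z$. By the gap, it is also one of $Z'=X+(Z-X)/(1-\delta)$. For $\operatorname{rank}(Y)\le r$,

$$f(Y)-f(X)\ge(1-\delta)\left(\|Y-Z'\|^2-\|X-Z'\|^2\right)\ge0.\qquad\square$$

## 5 Implementation

The objective $\mathcal V_d+f\circ\pi$ is a sum of squared residuals that are affine in $B$ for fixed $C$, and vice versa. Variable Projection [9] therefore applies to it directly, without weights, sorting or SVD steps.

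For $d=2$, the substitution $B_{1,2}=B'\pm B''$, $C_{1,2}=C'\pm C''$ gives the objective

$$\|B'C''^T+B''C'^T\|^2+\|\mathcal A(B'C'^T+B''C''^T)-b\|^2 .$$

In this form $(B'',C'')$ are the excess columns, and a single bilinear residual penalises them.

## 6 How Much Overparameterisation?

Let $X_0=I_r\oplus0\in\mathbb R^{m\times n}$ and $N=n-r$. Direct sums are padded with zero rows where needed.

**Theorem 3.** *Let $\rho$ be a $C^3$ bilinear regulariser with $K$ columns, and let $p_0$ be a regular zero over $X_0$.*

*(a) Suppose that, for each diagonal $D$ near $I_r$, some zero $p_D$ over $D\oplus0$ preserves stationarity, and that $p_D\to p_0$ as $D\to I_r$. Then $K\ge2r$.*

*(b) Suppose that $p_0$ preserves minima up to rank $k=r+j$. Then*

$$K-r\ \ge\ \max\left\{\frac{r(r+1)}2,\ \ rj\left(1-\frac{j-1}{2N}\right)\right\}.$$

*If $\rho$ is also orthogonally invariant, then $K\ge r(j+1)$.*

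The idea is as follows. To first order, the price of a new singular value is proportional to $\sigma_r$. Near $X_0$ this is the minimum of $r$ competing quantities. The Hessian of a $C^3$ function varies differentiably, so it must reserve a separate subspace for each of them. For (b), each subspace must be large enough to create $j$ new singular values.

### 6.1 Two Quadratic Maps

Primes on $\rho$ and $\pi$ denote derivatives. Let $\underline B$ and $\underline C$ be $B$ and $C$ without their first $r$ rows. Define

$$T(p)=\underline B\,\underline C^T,\qquad t(p)=\sum_{i=1}^NT_{ii}(p),\qquad \mathcal L=\{p:\underline B=0,\ \underline C=0\}.$$

Thus $T$ is the lower right block of $\pi$.

**A Hessian inequality.** Let $z$ be a zero over $D\oplus0$, where $D$ is an invertible $r\times r$ matrix. Let $G$ have spectral norm at most $\sigma_r(D)$. By (4), the point $z$ minimises $\rho+\|\pi-D\oplus G\|^2$. Since $\rho'(z)=0$, the first-order conditions for all such $G$ give $T'(z)=0$, that is, $z\in\mathcal L$. Maximising over $G$ in the second-order condition gives, for every direction $w$,

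$$H_z(w):=\tfrac14\rho''(z)[w,w]+\tfrac12\|\pi'(z)w\|^2\ \ge\ \sigma_r(D)\,\|T(w)\|_*. \tag{13}$$

**The zeros form a manifold.** Let $g=\rho|_{\mathcal L}$ and $M=g^{-1}(0)$. For $p\in\mathcal L$ near $p_0$, condition (6) with $X=\pi(p)$ gives $g(p)\ge c\operatorname{dist}(p,M)^2$. It follows that $M$ is a $C^2$ manifold near $p_0$. This implication is known [19], and we recall the argument.

By the implicit function theorem, the set $\tilde M=\{p\in\mathcal L:\nabla g(p)\in\ker\nabla^2g(p_0)\}$ is locally a $C^2$ manifold. It contains $M$, and its tangent space at $p_0$ is $\ker\nabla^2g(p_0)$. If $p\in\tilde M$ tends to $p_0$ and $z$ is a nearest point of $M$, then $g(p)=o(\|p-z\|^2)$. Quadratic growth forces $p=z$ eventually, so $M=\tilde M$ near $p_0$.

Applying (6) at $p=p_0$ gives a zero over $(I+sS)\oplus0$ within distance $O(s)$ of $p_0$, for every $S$. The upper left block of $\pi$ is therefore a submersion on $M$ at $p_0$. We can thus parameterise $M$ locally as $z(D,y)$, with $\pi(z(D,y))=D\oplus0$ and $z(I,0)=p_0$. Let $a_S(z)$ be the derivative of this parameterisation with respect to $D$ in the direction $S$. Since $\rho'$ vanishes on $M$,

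$$a_S(z)\in\mathcal L,\qquad\pi'(z)a_S(z)=S\oplus0,\qquad\rho''(z)[a_S(z),\cdot\,]=0. \tag{14}$$

**The third derivative.** Define a symmetric $r\times r$ matrix $\Phi(w)$, quadratic in $w$, by

$$\langle\Phi(w),S\rangle=\tfrac14\rho'''(p_0)[a_S(p_0),w,w]\qquad\text{for symmetric }S .$$

Suppose that $z=z(D,y)\to p_0$, $\tilde w\to w$ and $s\to0$, with $\pi'(z)\tilde w=0$. Continuity of $\rho'''$ gives

$$H_{z(D+sS,\,y)}(\tilde w)=H_z(\tilde w)+s\langle\Phi(w),S\rangle+o(s), \tag{15}$$

because the term containing $\pi'$ is $O(s^2)$.

By (13), the quadratic form $H_{p_0}-t$ is positive semidefinite. Hence

$$\mathcal K=\{w:\pi'(p_0)w=0,\ H_{p_0}(w)=t(w)\}$$

is a linear space, on which $\|T(w)\|_*=t(w)$. For $w\in\mathcal K$, apply (13) and (15) with $z=p_0$ and $s\downarrow0$. This yields $\langle\Phi(w),S\rangle\ge\lambda_{\min}(S)\,t(w)$. Taking $S\succeq0$ and $S=\pm I$, we obtain

$$\Phi(w)\succeq0,\qquad\operatorname{tr}\Phi(w)=t(w)=\|T(w)\|_*\qquad(w\in\mathcal K). \tag{16}$$

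**Counting dimensions.** Let $\mathcal E$ be the quotient of $\mathcal K$ by the null space of $t|_{\mathcal K}$. It is a Euclidean space with squared norm $t$. By (16), all entries of $\Phi$ and $T$ are bounded in modulus by $t$, so both maps are well defined on $\mathcal E$. Put

$$\mathcal E_0=\{w\in\mathcal E:T_{11}(w)=t(w)\},\qquad\mathcal E_i=\{w\in\mathcal E:\Phi_{ii}(w)=t(w)\},\quad1\le i\le r.$$

These are null spaces of positive semidefinite forms, and hence subspaces.

**Lemma 2.** *The spaces $\mathcal E_1,\dots,\mathcal E_r$ are mutually orthogonal. Moreover, $\dim\mathcal E\le N(K-r)$ and $\dim\mathcal E_0\le K-r$.*

*Proof.* The self-adjoint operator representing the form $\Phi_{ii}$ is the identity on $\mathcal E_i$. By (16), it is zero on $\mathcal E_h$ for $1\le h\le r$, $h\ne i$. This proves orthogonality.

Write $p_0=(B_0,C_0)$ and let $w=(\dot B,\dot C)\in\mathcal K$. Since $\underline B_0=0$, the condition $\pi'(p_0)w=0$ gives $\underline{\dot B}C_0^T=0$. As $C_0$ has rank $r$, every row of $\underline{\dot B}$ lies in a fixed space of dimension $K-r$. Now $t(w)=0$ if the first $N$ of these rows vanish, and $T_{11}(w)=0$ if the first one does. Both dimension bounds follow. □

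### 6.2 Preserving Stationarity

*Proof of Theorem 3(a).* By Lemma 2, it suffices to show that $\mathcal E_0\cap\mathcal E_i\neq\{0\}$ for $1\le i\le r$. Fix $i$. For small $s>0$, put $S=e_ie_i^T$, $D=I-sS$, $X_s=D\oplus0$ and $p_s=p_D$.

For $\Lambda\ge1$ and $1-s<\mu<1$, the function

$$f(X)=\Lambda\|X-X_s\|^2-2\mu X_{r+1,r+1}$$

is a data term up to a constant. By (9), increasing the entry $X_{r+1,r+1}$ decreases $\mathcal N$ to first order at $X_s$. Hence $p_s$ is not a local minimiser of $\mathcal F$, and there are points $q\to p_s$ with

$$\rho(q)+\Lambda\|\pi(q)-X_s\|^2<2\mu\,T_{11}(q). \tag{17}$$

Let $z$ be a point of $\mathcal Z_{X_s}$ nearest to $q$, and write $q=z+\sqrt{T_{11}(q)}\,w$. Then $T_{11}(w)=1$, because $z\in\mathcal L$. By (6), $\|w\|^2\le2/c$. Dividing (17) by $T_{11}(q)$ and passing to a subsequence, we obtain a limit direction with

$$\tfrac12\rho''(p_s)[w,w]+\Lambda\|\pi'(p_s)w\|^2\le2\mu .$$

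Both terms on the left are non-negative. Letting $\Lambda\to\infty$ and $\mu\downarrow1-s$, compactness gives $w_s$ with

$$\|w_s\|^2\le2/c,\qquad T_{11}(w_s)=1,\qquad\pi'(p_s)w_s=0,\qquad H_{p_s}(w_s)\le1-s .$$

Finally, let $w_s\to w$ along a sequence $s\to0$. By (13),

$$1=T_{11}(w)\le\|T(w)\|_*\le H_{p_0}(w)\le1.$$

Thus $T(w)=e_1e_1^T$, and $w$ represents a unit vector of $\mathcal E_0$. Write $p_s=z(I-sS,y_s)$. Then (13) and (15) give

$$1\le H_{z(I,y_s)}(w_s)\le1-s+s\,\Phi_{ii}(w)+o(s).$$

Hence $\Phi_{ii}(w)\ge1$, and (16) shows that $w\in\mathcal E_i$. □

### 6.3 Preserving Local Minima

**Lemma 3.** *Suppose that $p_0$ preserves minima up to rank $r+j$. Let $\Phi_0\in\mathbb R^{r\times r}$ and $T_0\in\mathbb R^{N\times N}$ be positive semidefinite with equal traces, and let $\operatorname{rank}(T_0)\le j$. Then some $w\in\mathcal K$ has $\Phi(w)=\Phi_0$ and $T(w)=T_0$, the latter padded with zero rows.*

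*Proof.* By homogeneity we may assume that both traces are one. Put

$$\Delta=(-\Phi_0)\oplus T_0,\qquad J=I_r\oplus I_N,\qquad\ell(X)=\langle X-X_0,\Delta\rangle/\|\Delta\|^2 .$$

For $0\le\epsilon\le1$, the matrix $X=X_0+\epsilon\Delta$ has rank at most $r+j$. Its square part is symmetric, with eigenvalues in $[0,1]$ and trace $r$. By Lemma 1, it is a mean of rank $r$ projections, each of which is a best rank $r$ approximation of $J$. So $\mathcal R(X)+\|X-J\|^2=N$ along this segment.

For small $\eta>0$, consider

$$f(X)=\|X-J\|^2+\|X-X_0-\ell(X)\Delta\|^2-\eta\,\ell(X)^2 .$$

This quadratic is strictly convex, so it is a data term up to a constant. Along the segment, $\mathcal N=N-\eta\epsilon^2$. By hypothesis, $p_0$ is therefore not a local minimiser of $\mathcal F$. Define

$$\Psi=\rho+\|\pi-J\|^2-N=\rho+\|\pi-X_0\|^2-2t ,$$

which is non-negative by (4). There is a point $q$ within distance $\eta$ of $p_0$ such that, with $\epsilon=\ell(\pi(q))$,

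$$\Psi(q)+\|\pi(q)-X_0-\epsilon\Delta\|^2<\eta\epsilon^2 .$$

Let $\eta\to0$. Then $0\ne\epsilon\to0$, and

$$\Psi(q)=o(\epsilon^2),\qquad\pi(q)=X_0+\epsilon\Delta+o(\epsilon),\qquad\rho(q)=2\epsilon+o(\epsilon). \tag{18}$$

In particular, $\epsilon>0$ eventually.

By (6), we can write $q=z+\sqrt\epsilon\,\tilde w$ with $z\in\mathcal Z_{X_0}$, $z\to p_0$ and $\tilde w$ bounded. Pass to a subsequence with $\tilde w\to w$. The second relation in (18) gives $\pi'(p_0)w=0$. Since $T(q)=\epsilon T(\tilde w)$, it also gives $T(w)=T_0$. The third relation gives $H_{p_0}(w)=1=t(w)$. Thus $w\in\mathcal K$.

It remains to identify $\Phi(w)$. Since $\Psi\ge0$ has a locally Lipschitz gradient, a gradient step from $q$ shows that $\|\nabla\Psi(q)\|^2=O(\Psi(q))$. Hence $\nabla\Psi(q)=o(\epsilon)$. We test this gradient against $a=a_S(z)$, for symmetric $S$. By (14), the first two terms in the Taylor expansion of $\rho'(q)a$ about $z$ vanish, so

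$$\rho'(q)a=2\epsilon\langle\Phi(w),S\rangle+o(\epsilon).$$

Because $a\in\mathcal L$, the lower right block of $\pi'(q)a$ is zero. Consequently,

$$2\langle\pi(q)-J,\pi'(q)a\rangle=2\langle\pi(q)-X_0,\pi'(q)a\rangle=-2\epsilon\langle\Phi_0,S\rangle+o(\epsilon).$$

These two expressions sum to $\langle\nabla\Psi(q),a\rangle=o(\epsilon)$. As $S$ was arbitrary, $\Phi(w)=\Phi_0$. □

*Proof of Theorem 3(b).* We combine Lemmas 2 and 3 with the fact that a polynomial map cannot increase dimension.

First take $T_0$ proportional to $e_1e_1^T$. Then $\Phi$ maps $\mathcal E_0$ onto the positive semidefinite $r\times r$ matrices, so $K-r\ge\dim\mathcal E_0\ge r(r+1)/2$.

Next take $\Phi_0$ proportional to $e_ie_i^T$. Then $T(\mathcal E_i)$ contains all positive semidefinite $N\times N$ matrices of rank $j$. These form a manifold of dimension $Nj-j(j-1)/2$. Summing over the $r$ orthogonal spaces gives

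$$N(K-r)\ge r\big(Nj-j(j-1)/2\big).$$

Finally, let $\rho$ be orthogonally invariant. Apply a common signed permutation to rows $r+1,\dots,n$ of both factors. This fixes $\mathcal L$ pointwise, so it preserves $\mathcal K$, $t$ and $\Phi$. It thus preserves the preimage $\mathcal K_i\subseteq\mathcal K$ of $\mathcal E_i$.

Choose $w\in\mathcal K_i$ with $T(w)=I_j\oplus0$. For $l\le j$, let $w^l$ be obtained by keeping only row $r+l$ of both factors and moving it to position $r+1$. Keeping one row amounts to taking half the difference between $w$ and its image under a sign change, so $w^l\in\mathcal K_i$. Also $t(w^l)=T_{11}(w^l)$. The inner product of $w^l$ and $w^h$ in $\mathcal E$ is $\frac12(T_{lh}(w)+T_{hl}(w))=\delta_{lh}$. Hence $\dim(\mathcal E_0\cap\mathcal E_i)\ge j$ for every $i$, and Lemma 2 gives $K-r\ge rj$. □

**Corollary 2.** *The least $K$ compatible with the hypotheses of Theorem 3(a) is $2r$. For Theorem 3(b), the least $K$ lies between $K^*/2$ and*

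$$K^*=r\big(1+\max(r,k-r)\big).$$

*If $k\ge2r$, it equals $r(k-r+1)$ among orthogonally invariant regularisers. The same holds without invariance if, in addition, $n-r>r\binom{k-r}{2}$. All upper bounds are attained by quartic polynomials.*

*Proof.* The upper bounds follow from Theorem 2 and Proposition 1. Since $j\le N$, Theorem 3(b) gives $K\ge r+K^*/2$. Under the last condition on $n$, it gives $K-r>rj-1$, and $K$ is an integer. □

## 7 Regularisers With Fewer Derivatives

The following examples show that smoothness is responsible for the lower bounds. In particular, $C^3$ cannot be replaced by $C^2$ in Theorem 3(a) when $r\ge2$.

**Proposition 2.** *(a) There is a $C^2$ bilinear regulariser with $r+1$ columns whose zeros are the pairs with vanishing last columns. Its zeros over rank $r$ matrices are regular and preserve stationarity.*

*(b) There is a differentiable, orthogonally invariant bilinear regulariser with $k$ columns for which every SVD-form factorisation of a rank $r$ matrix is a regular zero and preserves minima up to rank $k$.*

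*Proof.* (a) Write $B=[B',x]$, $C=[C',y]$, $Y=B'C'^T$ and $\tau=(\|x\|^2+\|y\|^2)^{1/2}$. Let $\varphi$ be a smooth probability density supported in the unit ball of $\mathbb R^{m\times n}$. Set

$$h(Y,\tau)=\int\sigma_r(Y+\tau E)\varphi(E)\,dE,\qquad\rho=\tau^2\big(h(Y,\tau)+\tau\big).$$

Then $\rho$ vanishes exactly when $\tau=0$, and $\tau^2\sigma_r(Y)\le\rho\le\tau^2\sigma_r(Y)+2\tau^3$. By (9), $\rho\ge\mathcal R\circ\pi$.

Since $\sigma_r$ is Lipschitz, the derivatives of $h$ of order $i\ge1$ are $O(\tau^{1-i})$. Off the subspace $\{\tau=0\}$, the third derivatives of $\rho$ are therefore bounded on bounded sets. This subspace has codimension at least two, so the second derivatives extend continuously across it and $\rho\in C^2$.

Regularity follows from $\rho\ge\tau^2\sigma_r(Y)$ and the submersion property used in Proposition 1. Now let a zero over a rank $r$ matrix $X$ be a local minimiser, and let $Z$ be as in (5). Varying $(B',C')$ shows that the row and column spaces of $Z-X$ are orthogonal to those of $X$. Varying $(x,y)$ shows that $\sigma_1(Z-X)\le\sigma_r(X)$. So $X$ is a best rank $r$ approximation of $Z$, and is stationary.

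(b) We use a rotation-invariant variant of the regulariser in [21],

$$\rho(B,C)=\mathcal R\big(\tfrac12(B^TB+C^TC)\big).$$

By (8), $\mathcal R$ is non-decreasing in each singular value. The inequality $\sigma_i(BC^T)\le\sigma_i(\frac12(B^TB+C^TC))$ of [3] then gives $\rho\ge\mathcal R\circ\pi$, with equality in SVD form.

Let $W$ be $B$ stacked on $C$. Then $\rho=g(\sigma(W))$, where $g(s)$ is the regulariser of [21] at the pseudo-singular values $s_i^2/2$. The function $g$ is differentiable by [21, Theorem 1], and it is invariant under signed permutations. For such $g$, the composition $g\circ\sigma$ is differentiable [15].

Taking $s=\sigma_r$ in (8) gives $\mathcal R\ge\sigma_r\sum_{i>r}\sigma_i$. Near the given zero $(\bar B,\bar C)$, the matrix $W$ is therefore within $O(\sqrt\rho)$ of a rank $r$ matrix. After a rotation of the columns, the latter has only $r$ non-zero columns, and the submersion property yields (6).

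Finally, let $X_\nu\to\bar B\bar C^T$ with $\operatorname{rank}(X_\nu)\le k$. A subsequence of their SVD-form factorisations converges to $(\bar BO,\bar CO)$ for some orthogonal $O$. Multiplying by $O^T$ gives points $p_\nu\to(\bar B,\bar C)$ with $\mathcal F(p_\nu)=\mathcal N(X_\nu)$. A sequence violating local minimality of $\mathcal N$ thus produces one violating local minimality of $\mathcal F$. □

## 8 Conclusions

The differentiable regulariser of [21] can be replaced by a quartic polynomial that keeps its guarantees and needs no SVD. With $2r$ columns, this polynomial preserves stationarity at rank $r$ solutions. With $r(k-r+1)$ columns, for $k\ge2r$, it is exact and preserves their local minimality up to rank $k$.

Among $C^3$ regularisers with regular zeros, the first count is optimal along continuous families of factorisations, and the second is optimal under orthogonal invariance. In the remaining cases of Theorem 3(b), our bounds differ by a factor of at most two. We make no claim about regularisers without the error bound (6), and we have not evaluated the new objective numerically.

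## References

[1] F. Andersson, M. Carlsson, and C. Olsson. Convex envelopes for fixed rank approximation. *Optimization Letters*, 2017.

[2] F. Bach. Convex relaxations of structured matrix factorizations. arXiv:1309.3117, 2013.

[3] R. Bhatia and F. Kittaneh. On the singular values of a product of operators. *SIAM J. Matrix Anal. Appl.*, 11, 1990.

[4] R. Cabral, F. De la Torre, J. P. Costeira, and A. Bernardino. Unifying nuclear norm and bilinear factorization approaches for low-rank matrix decomposition. In *ICCV*, 2013.

[5] M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to low rank recovery. arXiv:1909.13363, 2019.

[6] P. G. Casazza, M. Fickus, D. G. Mixon, Y. Wang, and Z. Zhou. Constructing tight fusion frames. *Appl. Comput. Harmon. Anal.*, 30, 2011.

[7] M.-D. Choi and P. Y. Wu. Convex combinations of projections. *Linear Algebra Appl.*, 136, 1990.

[8] W. Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bull. Amer. Math. Soc.*, 37, 2000.

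[9] G. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 10, 1973.

[10] C. Grussler and P. Giselsson. Low-rank inducing norms with optimality interpretations. arXiv:1612.03186, 2016.

[11] W. Ha, H. Liu, and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*, 30, 2020.

[12] J. P. Iglesias, C. Olsson, and M. Valtonen Örnhag. Accurate optimization of weighted nuclear norm for non-rigid structure from motion. In *ECCV*, 2020.

[13] V. Larsson and C. Olsson. Convex low rank approximation. *Int. J. Comput. Vision*, 120, 2016.

[14] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.

[15] A. S. Lewis and H. S. Sendov. Nonsmooth analysis of singular values. Part I: Theory. *Set-Valued Analysis*, 13, 2005.

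[16] A. M. McDonald, M. Pontil, and D. Stamos. Spectral k-support norm regularization. In *NIPS*, 2014.

[17] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

[18] C. Olsson, M. Carlsson, and E. Bylow. A non-convex relaxation for fixed-rank approximation. In *ICCV Workshops*, 2017.

[19] Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.

[20] M. Valtonen Örnhag, J. P. Iglesias, and C. Olsson. Bilinear parameterization for non-separable singular value penalties. In *CVPR*, 2021.

[21] M. Valtonen Örnhag, C. Olsson, and A. Heyden. Differentiable fixed-rank regularisation using bilinear parameterisation. In *BMVC*, 2019.

[22] N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. *Computing Supplementa*, 15, 2001.

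[23] S. Zhang, A. Choromanska, and Y. LeCun. Deep learning with elastic averaging SGD. In *NIPS*, 2015.
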